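\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title{Near-Optimal DC Decomposition of Polynomials\\ with Components of Higher Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely one can approach the difference of convex decomposition (dcd) of least average curvature of a polynomial of degree $k$ in $n$ variables, when the components may be arbitrary convex functions. We give a polynomial-time algorithm whose approximation ratio is polylogarithmic for cubics and is $n^{(k-3)/4}$, up to logarithms, for every odd $k$. Under the tensor PCA hypothesis, no efficiently evaluable dcd achieves a smaller exponent for any $k\ge4$. We also determine, unconditionally, the degree that polynomial components need in order to be optimal up to polylogarithmic factors. It is of order $\log n/\log\log n$ for cubics, and it is $n$, up to logarithms, for every $k\ge4$.
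\end{abstract}

\section{Introduction}

In difference of convex (dc) programming, the objective and each constraint function are supplied in the form
\[
f=g-h,\qquad g,h:\R^n\to\R\ \text{ convex}.
\]
We call such a pair a \emph{dcd} of $f$. The standard local method, known as DCA \cite{PL} or the convex-concave procedure (CCP) \cite{YR}, replaces $h$ by its tangent at the current point and solves the resulting convex problem. The error of this replacement comes from the curvature of $h$. A function with one dcd has infinitely many, and one would like to use a dcd that is as flat as possible.

For quadratics, the spectral decomposition provides such a dcd, and Bomze and Locatelli \cite{BL} studied the undominated ones. Polynomial dcds of polynomials of higher degree are constructed in \cite{WSU,AH,NLP}. Ahmadi and Hall \cite{AH} proposed to choose among them by minimizing the average of the trace of the Hessian of $g$ over a sphere. They proved that minimizers are undominated and that the problem is NP-hard from degree four on. They also gave linear, second order cone and semidefinite relaxations, and found experimentally that this objective speeds up CCP. Throughout, their components have the smallest possible degree.

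Recent work considers other aspects of the choice. Niu \cite{Niu} studies the metric that a dcd induces in the continuous-time limit of DCA. Pirani \cite{Pir} relates the choice of a dcd to cutting-plane approximation. Fatemi et al.\ \cite{FMYS} give lower bounds on the number of terms needed when the components are built from a fixed dictionary.

\subsection{Motivation and organization of the paper}

CCP does not need $g$ and $h$ to be polynomials of low degree. It only needs to be able to compute with them. This leads to two questions. How much is lost by restricting the degree of the components? And how close to the best of \emph{all} dcds can an efficient algorithm get? To our knowledge, neither question has been answered in the literature beyond the quadratic case. The table below summarizes our answers. Powers of $n$ are given up to logarithmic factors, and only the last column relies on a complexity hypothesis.

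\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Degree $k$ & Degree of components for & Ratio attained in & Ratio not attainable\\
of $f$ & a polylogarithmic ratio & polynomial time & in polynomial time\\ \hline
$2$ & $2$ & $1$ & \\
$3$ & $\Theta(\log n/\log\log n)$ & $(\log n)^{O(1)}$ & \\
odd, $\ge5$ & $n$ & $n^{(k-3)/4}$ & $n^{(k-3)/4-\varepsilon}$\\
even, $\ge4$ & $n$ & $n^{(k-2)/4}$ & $n^{(k-3)/4-\varepsilon}$\\ \hline
\end{tabular}
\end{center}

In Section~\ref{sec:basic}, we define the problem and show that components of degree $O(n)$ are optimal up to a constant (Theorem~\ref{thm:degree}). Section~\ref{sec:alg} contains the algorithm (Theorem~\ref{thm:alg}). It writes $f$ as a product of matrices that depend linearly on $x$, and then as a signed sum of truncated resolvents. Its analysis rests on an inequality for multilinear forms (Lemma~\ref{lem:key}). In Section~\ref{sec:lower}, we prove the lower bounds on the degree (Theorem~\ref{thm:lower}) and on the ratio of any efficient method (Theorem~\ref{thm:hard}).

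\section{Dcds of least curvature and the degree of their components}\label{sec:basic}

The degree $k\ge2$ is fixed and $n\ge3$. The letters $C,c$ denote positive constants that depend only on $k$ and may change at each occurrence. We write $a\lesssim b$ if $a\le C(\log n)^Cb$. The Euclidean norm is $|\cdot|$, and the operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The Hessian of $u$ is $H_u$. A \emph{form} is a homogeneous polynomial.

Let $G$ denote a standard Gaussian vector, and let $\theta$ be uniform on the sphere of radius $\sqrt n$. The radius is only a normalization, since a dilation of the variables changes it without affecting the worst-case ratios below. We may write $G=R\theta$ with $R\ge0$ independent of $\theta$, $\E R^2=1$ and $\E R\ge1/2$.

Following \cite{VZ}, we say that $u$ \emph{controls} $f$ on a convex set if $u+f$ and $u-f$ are convex there. The default set is $\R^n$. Controls correspond to dcds through $u=g+h$.

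\begin{definition}
The \emph{average curvature} of a $C^2$ function $u$ is $\kappa(u)=\E\Tr H_u(\theta)$. Let $\kappa_\infty(f)$ be the infimum of $\kappa(u)$ over all $C^2$ controls of $f$, and let $\kappa_D(f)$ be the infimum over polynomial controls of degree at most $D$. Set
\[
\rho_k(n,D)=\sup\{\kappa_D(f)/\kappa_\infty(f):\ f\text{ nonaffine, of degree at most $k$ in $n$ variables}\}.
\]
\end{definition}

As $u=2g-f$, minimizing $\kappa(u)$ is the same as minimizing the objective $\kappa(g)$ of \cite{AH}. We use $\kappa(u)$ for ratios because the least value of $\kappa(g)$ is zero for concave $f$, and concavity is NP-hard to test \cite{AOPT}. Since $H_u\succeq\pm H_f$ implies $\Tr H_u\ge\|H_f\|_*$, the quadratic control with Hessian $(H_f^2)^{1/2}$ is optimal when $f$ is quadratic.

We also use
\[
\mu(u)=\E u(\theta)-u(0),\qquad u^e(x)=\tfrac12\big(u(x)+u(-x)\big)-u(0).
\]
Note that $\mu(u^e)=\mu(u)$, and that $\mu(h)$ is the mean error on the sphere of the CCP convexification at the origin. Suppose that $u$ controls a form $f$ of degree $k$ on a symmetric convex set $K$. Then so does the nonnegative function $u^e$, and
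\begin{equation}\label{eq:dom}
|f|\le u^e\quad\text{on }K.
\end{equation}
Indeed, $(u^e\pm f)(x)\ge(u^e\pm f)(tx)/t\ge\pm t^{k-1}f(x)$ for $0<t<1$, and we let $t\to0$.

\begin{lemma}\label{lem:mean}
Let $u$ control a polynomial $f$ of degree at most $k$.
\begin{enumerate}
\item[(a)] If $u$ is $C^2$, then $\mu(u)\le2\kappa(u)$.
\item[(b)] Each homogeneous part $f_j$ of $f$ has a control $u_j$ with $\mu(u_j)\le C\mu(u)$.
\item[(c)] If $f$ is a form of degree $k$ and $u$ is a polynomial, then the polynomial $\tilde u(x)=\int_1^2t^{-k}u(tx)\,dt$ controls $f$, and $\kappa(\tilde u)\le\E u(6G)-u(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\bar u(t)=\E u(t\theta)$ is even and convex, hence nondecreasing for $t\ge0$. If $u$ is $C^2$, the Laplacian in polar coordinates gives
\[
\kappa(u(t\,\cdot))=\tfrac1nt^2\bar u''(t)+\tfrac{n-1}nt\bar u'(t).
\]
Part (a) follows from $\bar u'(1)\ge\bar u(1)-\bar u(0)$. For (c), the same identity gives $\kappa(\tilde u)\le\bar u'(2)\le\bar u(3)-u(0)$, and $\bar u(3)\le\E\bar u(6R)=\E u(6G)$ by Jensen's inequality. For (b), interpolation gives $f_j(x)=\sum_{i=0}^ka_{ij}f(ix/k)$ with constants $a_{ij}$. Take $u_j(x)=\sum_i|a_{ij}|u(ix/k)$.
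\end{proof}

It turns out that only the behavior of a control on a set of large Gaussian measure matters.

\begin{definition}
For a form $f$, let $\beta(f)$ be the infimum of all $B$ for which there are a symmetric convex set $K$ with $\Pr(G\in K)\ge2/3$ and a function $u:K\to[0,B]$ that controls $f$ on $K$.
\end{definition}

\begin{lemma}\label{lem:hom}
Let $f$ be a form of degree $k$ and $B>\beta(f)$. There are a seminorm $\nu$ with $\E\nu(G)^{2k}\le1$ and a control $v$ of $f$ on $\R^n$ such that $|f|\le CB\nu^k$ and $0\le v\le CB\nu^k$.
\end{lemma}

\begin{proof}
Scale to $B=1$, take $K$ and $u$ as in the definition, and let $\nu$ be the gauge of $K$. Borell's lemma \cite{Bor} gives $\Pr(\nu(G)>t)\le2^{-t/2}$ for $t\ge1$, so $\E\nu(G)^{2k}\le C$. It therefore suffices to prove the two bounds for this $\nu$. The first follows from \eqref{eq:dom}.

On the convex cone $\{(x,t):t>0,\ x/t\in K\}$, the perspectives $w_\pm(x,t)=t\,(1+u\pm f)(x/t)$ are convex. They satisfy $0\le w_\pm\le3t$ and $t^{k-1}(w_+-w_-)=2f(x)$. Let $\Psi(t,w)=C(t^2+w^2)^{k/2}+(t+w)^k$. For large $C$, both functions $\Psi(t,w)\pm t^{k-1}w$ are convex on the nonnegative quadrant and nondecreasing in $w$. Hence, for $U=\frac12(\Psi(t,w_+)+\Psi(t,w_-))$, the functions $U(x,t)\pm f(x)$ are jointly convex, and $0\le U\le Ct^k$. Partial minimization preserves convexity, so we can take $v(x)=\inf_tU(x,t)$.
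\end{proof}

The next theorem is a counterpart for dcds of the approximation of norms by polynomials of degree $O(n)$ \cite{Bar}. Its first inequality also shows that nonsmooth components, measured by $\mu$, gain at most a constant factor.

\begin{theorem}\label{thm:degree}
Let $f$ have degree at most $k$, and let $b=\sum_{j\ge2}\beta(f_j)$. Then $b\le C\mu(u)$ for every control $u$ of $f$, and
\[
\kappa_D(f)\le C(1+n/D)^{k/2-1}\,b\qquad\text{for }D\ge C\log n.
\]
In particular, $cb\le\kappa_\infty(f)\le Cb$, and $\rho_k(n,D)\le C(1+n/D)^{k/2-1}$ for these $D$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mean}(b), we may assume that $f$ is a form of degree $k$. The set $K_0=\{u^e\le4\mu(u)\}$ contains $\theta$ with probability at least $3/4$. Since $\Pr(R\le3)\ge8/9$, we have $\Pr(G\in3K_0)\ge2/3$. The control $3^ku^e(x/3)$ then shows that $\beta(f)\le C\mu(u)$.

For the second inequality, take $v$ from Lemma~\ref{lem:hom} and scale to $B=1$. Put $v_s(x)=\E v(x+sG)$. This smooth function controls $\E f(x+sG)$, which is a polynomial in $s$ of degree at most $k$ that equals $f(x)$ at $s=0$. Its finite difference of order $k+1$ vanishes, so
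\[
V=\sum_{j=1}^{k+1}\binom{k+1}{j}v_{js}
\]
controls $f$. Let $\ell$ be the largest even integer that is at most $D-2k$, and fix $s^2=16e(1+n/\ell)$. The heat equation and the convexity of $v_s\ge0$ in $s$ give $\Tr H_{v_s}=s^{-1}\partial_sv_s\le s^{-2}v_{2s}$. As $\E\nu(\theta)^k\le\E\nu(G)^k\le1$, we obtain $\kappa(V)\le Cs^{k-2}$.

Jensen's inequality gives $\nu(x)\le2|x|$. By Bessel's inequality for Hermite polynomials,
\[
\|\nabla^\ell v_s(x)\|_F\le s^{-\ell}\sqrt{\ell!}\,\big(\E v(x+sG)^2\big)^{1/2}\le Cs^{k-\ell}\sqrt{\ell!}\,(1+|x|^{2k}).
\]
Thus the Taylor polynomial $P$ of $V$ of degree $\ell-1$ at the origin satisfies
\[
\|H_V(x)-H_P(x)\|\le a|x|^{\ell-2}(1+|x|^{2k}),\qquad a=C\ell^2s^{k-\ell}/\sqrt{\ell!}.
\]
With $Q=a(|x|^\ell+|x|^{\ell+2k})$, it follows that $H_V\preceq H_{P+Q}\preceq H_V+2H_Q$ everywhere. So $P+Q$ controls $f$, has degree at most $D$, and has average curvature at most $\kappa(V)+2\kappa(Q)$. Finally,
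\[
\kappa(Q)\le C\ell^4s^kn^k\Big(\frac{en}{\ell s^2}\Big)^{\ell/2}\le C\ell^4n^{2k}4^{-\ell}\le C
\]
when $D\ge C\log n$. The last two claims now follow from Lemma~\ref{lem:mean}(a).
\end{proof}

\section{Matrix products and a polynomial-time decomposition}\label{sec:alg}

We work in the real number model and treat square roots and singular value decompositions as exact polynomial-time operations. The following is the main algorithmic result. Let
\[
\alpha_k=\tfrac12\big\lfloor\tfrac{k-2}2\big\rfloor,
\]
so that $\alpha_k=(k-3)/4$ for odd $k$.

\begin{theorem}\label{thm:alg}
Given a polynomial $f$ of degree at most $k$ and an integer $D\ge8k$, one can compute in time $n^{C}$ an arithmetic circuit for a polynomial $u$ of degree at most $D$ that controls $f$ and satisfies
\[
\kappa(u)\lesssim n^{\alpha_k+C/D}\,\kappa_\infty(f).
\]
In particular, $\rho_3(n,D)\lesssim n^{C/D}$.
\end{theorem}

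For a linear matrix-valued map $M(x)=\sum_ix_iM_i$, define
\[
\row(M)=\Big\|\sum_iM_iM_i^T\Big\|^{1/2},\quad\col(M)=\Big\|\sum_iM_i^TM_i\Big\|^{1/2},\quad\sigma(M)=\max\{\row(M),\col(M)\}.
\]
The noncommutative Khintchine inequality \cite{Buc} states that for symmetric $d\times d$ matrices and even $p$,
\begin{equation}\label{eq:nck}
\E\Tr M(G)^p\le d\,p^{p/2}\sigma(M)^p.
\end{equation}
Taking $p$ of order $\log d$ and using the symmetric dilation, we get $\E\|M(G)\|^2\lesssim\sigma(M)^2$ for rectangular matrices of size at most $n^C$.

\subsection{An inequality for multilinear forms}

Let $Y$ be a $k$-linear form on Euclidean spaces of dimension at most $n$. We call its arguments \emph{legs}. For a set $I$ of legs, let $\|Y\|_I$ be the operator norm of the \emph{flattening} of $Y$ whose rows are indexed by the legs in $I$ and whose columns are indexed by the others. Let $\gamma(Y)$ be the infimum of all $B$ for which there are seminorms $\nu_i$ with
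\begin{equation}\label{eq:gamma}
|Y(x_1,\dots,x_k)|\le B\,\nu_1(x_1)\cdots\nu_k(x_k),\qquad\E\nu_i(G)^2\le1.
\end{equation}
We need three simple facts.
\begin{itemize}
\item Restricting a leg to a subspace does not increase $\gamma$, by Jensen's inequality.
\item A bilinear form satisfies $\|Y\|_*\le\gamma(Y)$. Indeed, aligning the singular vectors gives a coupling of two standard Gaussian vectors with $\E Y(G,G')=\|Y\|_*$.
\item If $T$ is symmetric and $f(x)=T(x,\dots,x)$, then $\gamma(T)\le C\beta(f)$, by Lemma~\ref{lem:hom} and polarization.
\end{itemize}

\begin{lemma}\label{lem:key}
Every $k$-linear form satisfies $\|Y\|_F^2\lesssim\gamma(Y)\,\max_{2\le j\le k}\|Y\|_{\{j\}}$.
\end{lemma}

It will matter that the first leg is absent from the maximum.

\begin{proof}
We use induction on $k$. For $k=2$, we have $\|Y\|_F^2\le\|Y\|_*\|Y\|$. Let $k\ge3$, scale $Y$ so that the maximum is $1$, and fix $B$ and $\nu_i$ as in \eqref{eq:gamma}. Note that $\|Y\|_F^2\le n$.

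For $2\le j\le k-1$, take a singular value decomposition $Y=\sum_a\sigma_a\,p_a\otimes q_a$, where the matrices $p_a$ live on the legs $j,k$ and the $q_a$ on the other legs. Any partial sum is obtained from $Y$ by an orthogonal projection acting on the other legs. Its $\{j\}$- and $\{k\}$-flattenings therefore have norm at most $1$. Write $Y=Y^j+R^j$, where $Y^j$ contains the terms with $\sigma_a\le1$.

\emph{Claim: $\|R^j\|_F^2\lesssim B$.}
Fix $s\ge1$ and let $A=\{a:s<\sigma_a\le2s\}$, so that $|A|\le n$. The map $P(\xi)=\sum_{a\in A}\xi_a\sigma_ap_a$ has $\sigma(P)\le1$ by the preceding observation. Hence $\E\|P(G)\|^2\lesssim1$. Contracting the legs $j,k$ of $Y$ with $P(\xi)$ gives the $(k-1)$-linear form
\[
Y'\big((x_i)_{i\ne j,k},\xi\big)=\sum_{a\in A}\sigma_a^2\,\xi_a\,q_a\big((x_i)_{i\ne j,k}\big).
\]
The nuclear norm bound for bilinear forms gives $|Y'|\le B\|P(\xi)\|\prod_{i\ne j,k}\nu_i(x_i)$, so $\gamma(Y')\lesssim B$. The flattening of $Y'$ at $\xi$ has norm at most $4s^2$. Its flattening at any other leg $i\ne1$ has norm at most $2s\le4s^2$, because $\|P(\xi)\|_F\le2s|\xi|$. By induction,
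\[
s^2\sum_{a\in A}\sigma_a^2\le\|Y'\|_F^2\lesssim s^2B.
\]
Dividing by $s^2$ and summing over the powers of two $s\le\sqrt n$ proves the claim.

Now write $Y[G]$ for $Y$ with a Gaussian vector in its last leg. The $\{j\}$-flattening of $Y^j[G]$ is a Gaussian matrix with parameter $\sigma=\max\{\|Y^j\|_{\{j\}},\|Y^j\|_{\{j,k\}}\}\le1$. Hence $\tau=\max_{2\le j<k}\|Y^j[G]\|_{\{j\}}$ satisfies $\E\tau^2\lesssim1$.

Let $s_1,s_2,\dots$ be the singular values of the $\{j\}$-flattening of $Y[G]$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so
\[
\sum_{s_a>2\tau}s_a^2\le4\sum_a\max\{s_a-\tau,0\}^2\le4\|R^j[G]\|_F^2.
\]
For each $2\le j<k$, restrict leg $j$ of $Y[G]$ to the orthogonal complement of the singular vectors with $s_a>2\tau$. These restrictions act on different legs. Together they reduce the squared Frobenius norm by at most $4\sum_j\|R^j[G]\|_F^2$. The restricted form has $\gamma\le B\nu_k(G)$, and its flattenings at the legs $j\ge2$ have norm at most $2\tau$. By induction,
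\[
\|Y[G]\|_F^2\lesssim\tau B\nu_k(G)+\sum_j\|R^j[G]\|_F^2.
\]
Taking expectations and using the claim, we get $\|Y\|_F^2\lesssim B$.
\end{proof}

The lemma implies that a greedy choice of coordinates makes two legs effectively low-dimensional.

\begin{lemma}\label{lem:greedy}
Given a form $f$ of degree $k\ge3$, one can compute in polynomial time an orthonormal basis and a $k$-linear form $S$ with $f(x)=S(x,\dots,x)$ such that, in this basis,
\[
\sum_{i_1,\dots,i_k}\max\{i_1,i_k\}\,S_{i_1\dots i_k}^2\lesssim\beta(f)^2.
\]
\end{lemma}

\begin{proof}
Let $T$ be the symmetric $k$-linear form of $f$, and let $V_0=\R^n$. Given $V_r$, let $Y_r$ be the restriction of $T$ to $\R^n\times V_r^{k-1}$, and put $F_r=\|Y_r\|_F^2$. Choose $e_{r+1}\in V_r$ to be a top singular vector of the $\{2\}$-flattening of $Y_r$, and set $V_{r+1}=V_r\cap e_{r+1}^\perp$. By Lemma~\ref{lem:key} and symmetry, $F_r\le\Gamma\|Y_r\|_{\{2\}}$ for some $\Gamma\lesssim\beta(f)$ that does not depend on $r$. Therefore
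\[
0\le F_{r+1}\le F_r-\|Y_r\|_{\{2\}}^2\le F_r-F_r^2/\Gamma^2,
\]
which gives $F_r\le\Gamma^2/(r+1)$.

In the basis $(e_i)$, define $S$ by placing the coefficient of each monomial of $f$ at the ordering of its indices with $i_1\le i_k\le i_2\le\dots\le i_{k-1}$. Then $|S_{i_1\dots i_k}|\le k!\,|T_{i_1\dots i_k}|$. The entries of $S$ with $i_k>r$ have $i_2,\dots,i_k>r$, so their squares sum to at most $(k!)^2F_r$. Summing over $0\le r<n$ completes the proof.
\end{proof}

\subsection{Writing a form as a matrix product}

For a linear map $z$ with values in $\R^d$, note that $\|z\|_F^2=\E|z(G)|^2$.

\begin{proposition}\label{prop:product}
Given a form $f$ of degree $k\ge3$, one can compute in polynomial time linear maps $z_\pm$ into $\R^d$ and a linear map $M$ into the symmetric $d\times d$ matrices, with $d\le n^C$, such that
\[
f(x)=z_+(x)^TM(x)^{k-2}z_+(x)-z_-(x)^TM(x)^{k-2}z_-(x),
\]
$\sigma(M)\le1$, and $\|z_\pm\|_F^2\lesssim n^{\alpha_k}\beta(f)$.
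\end{proposition}

\begin{proof}
Take $S$ from Lemma~\ref{lem:greedy}. We consider factorizations into linear maps
\begin{equation}\label{eq:fact}
S(x_1,\dots,x_k)=z(x_1)^TM_2(x_2)\cdots M_{k-1}(x_{k-1})\,z'(x_k).
\end{equation}
Let $W=\operatorname{diag}(i^{-1/2})$, and let $a$ be the vector with entries $\sqrt{i_k}\,S_{i_1\dots i_k}$. Then $S=a^T(x_1\otimes\dots\otimes x_{k-1}\otimes Wx_k)$. This has the form \eqref{eq:fact} with $z(x)^T=a^T(x\otimes I)$, $M_j(x)=x\otimes I$ and $z'=W$. Here $\row(M_j)=1$, $\col(M_j)=\sqrt n$, and $\|z\|_F\|z'\|_F\lesssim\beta(f)$. The mirror image, which puts the weights on $i_1$, has the same bounds with $\row$ and $\col$ exchanged.

Let $J\subseteq\{2,\dots,k-1\}$. Either $J$ or its complement has at most $2\alpha_k$ elements. Rescaling one of the two factorizations therefore gives a factorization with
\[
\row(M_j^J)\le1\ \ (j\in J),\qquad\col(M_j^J)\le1\ \ (j\notin J),\qquad\|z_J\|_F^2=\|z_J'\|_F^2\lesssim n^{\alpha_k}\beta(f).
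\]

We merge these $2^{k-2}$ factorizations by the argument behind the injectivity of the Haagerup tensor product \cite{PS}. Let $z$ and $z'$ be the direct sums of the $z_J$ and of the $z'_J$. Let $N_j(x,y)$ be block diagonal, with block $M_j^J(x)$ if $j\in J$ and $M_j^J(y)$ otherwise. Then $\row(N_j(\cdot,0))\le1$ and $\col(N_j(0,\cdot))\le1$. By multilinearity,
\begin{equation}\label{eq:merge}
z(x_1)^TN_2(x_2,y_2)\cdots N_{k-1}(x_{k-1},y_{k-1})z'(x_k)=S(x_1,x_2+y_2,\dots,x_{k-1}+y_{k-1},x_k).
\end{equation}
Consider the space between two consecutive factors. If the values of the partial product on its left, or those on its right, span a proper subspace, compress both factors orthogonally to that subspace. This preserves \eqref{eq:merge}, increases none of the norms, and lowers a dimension. After polynomially many steps, all left and right partial products span their spaces. The product \eqref{eq:merge} vanishes when $y_j=-x_j$, so now $N_j(x,-x)=0$. Hence $M_j(x):=N_j(x,0)=N_j(0,x)$ satisfies \eqref{eq:fact} and $\sigma(M_j)\le1$.

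Finally, let $N$ be the block matrix with $M_2,\dots,M_{k-1}$ on its superdiagonal, and let $M=(N+N^T)/2$. Then $\sigma(M)\le1$. Placing $z$ in the first block and $z'$ in the last, we have $f=2^{k-2}z^TM^{k-2}z'$. Take $z_\pm=2^{k/2-2}(z\pm z')$.
\end{proof}

\subsection{Convex polynomials from resolvents}

The function $(L,z)\mapsto z^T(I-\lambda L)^{-1}z$ is jointly convex where $I-\lambda L\succ0$, and $z^TL^{k-2}z$ is one of its Taylor coefficients in $\lambda$. The next lemma turns this observation into a global polynomial dcd.

\begin{lemma}\label{lem:res}
Let $k\ge3$, and let $z,M$ be linear maps as above with $\|z\|_F\le1$, $\sigma(M)\le1$ and $d\le n^C$. For every even $p\ge k$, the form $z^TM^{k-2}z$ has an explicit polynomial control $u$ of degree at most $4p$ with $\E u(6G)-u(0)\le Cp^Cn^{C/p}$.
\end{lemma}

\begin{proof}
Let $\delta=(n^2d)^{-1/p}/(24\sqrt p)$ and $L=\delta M$. For $|\lambda|\le1$, define
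\[
P_\lambda(x)=\sum_{j=0}^{p+1}\lambda^jz(x)^TL(x)^jz(x),\qquad\phi(x)=\Tr\,(2L(x))^p.
\]
The polynomial $\phi$ is convex, and $\phi(x)\ge(2r)^p$, where $r=\|L(x)\|$. We claim that
\begin{equation}\label{eq:almost}
H_{P_\lambda}(x)\succeq-C(1+|x|^2)(\phi+\phi^2)I\qquad\text{for all }x.
\end{equation}
We have $|z(y)|\le|y|$ and $\|L(y)\|\le|y|$. So the Hessian of $z^TL^jz$ has norm at most
\[
2r^j+4jr^{j-1}|x|+j(j-1)r^{j-2}|x|^2.
\]
If $r\le1/2$, the full series $z^T(I-\lambda L)^{-1}z$ has a positive semidefinite Hessian at $x$. The omitted terms $j\ge p+2$ satisfy $r^{j-2}\le2^{2-j}(2r)^p$, so they contribute at most $C(1+|x|^2)\phi$. If $r>1/2$, the terms $j\le p+1$ satisfy $r^j\le2^{-j}(2r)^{2p}$, so they contribute at most $C(1+|x|^2)\phi^2$. This proves \eqref{eq:almost}. The same two cases show that $|P_\lambda|\le2|z|^2(1+\phi^2)$.

Let $Q=(1+|x|^2/n+n^2\phi)^4$. Since $(a+b)^3\ge3a(b+b^2)$ for $a\ge1$ and $b\ge0$,
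\[
H_Q\succeq\tfrac8n\big(1+|x|^2/n+n^2\phi\big)^3I\succeq(1+|x|^2)(\phi+\phi^2)I.
\]
Hence $\Phi_\lambda=P_\lambda+CQ$ is convex on $\R^n$. By \eqref{eq:nck} and the choice of $\delta$,
\[
\E\big(n^2\phi(6G)\big)^4\le n^8d^3\,\E\Tr\,(12\delta M(G))^{4p}\le n^8d^4(24\delta\sqrt p)^{4p}=1.
\]
Together with the Cauchy--Schwarz inequality, this gives $\E\Phi_\lambda(6G)\le C$. Also, $\Phi_\lambda(0)\ge0$.

Let $\lambda_1,\dots,\lambda_{p+2}$ be the zeros of the Chebyshev polynomial of degree $p+2$. Let $c_i$ be the weights for which $\sum_ic_i\pi(\lambda_i)$ is the coefficient of $\lambda^{k-2}$ in $\pi$, for every $\pi$ of degree at most $p+1$. By discrete orthogonality, the Chebyshev coefficients of $\pi$ are bounded by $2\max_i|\pi(\lambda_i)|$. The coefficient of $\lambda^{k-2}$ in the $j$th Chebyshev polynomial is bounded by $j^{k-2}$. Thus $\sum_i|c_i|\le2(p+2)^{k-1}$. Since $Q$ does not depend on $\lambda$,
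\[
z^TM^{k-2}z=\delta^{2-k}\sum_ic_i\Phi_{\lambda_i}.
\]
The polynomial $u=\delta^{2-k}\sum_i|c_i|\Phi_{\lambda_i}$ is the required control.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $p$ be the largest even integer that is at most $\min\{D/4,\,2k+\log n\}$. For each homogeneous part $f_j$ with $j\ge3$, apply Proposition~\ref{prop:product}, then Lemma~\ref{lem:res} to each of the two terms, and then Lemma~\ref{lem:mean}(c). We obtain a control of degree at most $D$ and average curvature $\lesssim n^{\alpha_j+C/D}\beta(f_j)$. The integral in Lemma~\ref{lem:mean}(c) is a fixed linear combination of $4p+1$ values $u(tx)$, so the circuit has polynomial size. Control $f_2$ by its spectral decomposition, and add all the controls. Theorem~\ref{thm:degree} gives $\kappa_\infty(f_2)\le C\beta(f_2)$ and $\sum_j\beta(f_j)\le C\kappa_\infty(f)$.
\end{proof}

\begin{remark}
The experiments in \cite{AH} use $\sum_ix_i^4$ plus a cubic. For any quartic whose leading form $f_4$ is known to be convex, we again get a polylogarithmic ratio by letting $f_4$ control itself. Indeed, $\kappa(f_4)\le C\,\E f_4(\theta)\le C\kappa_\infty(f)$ by \eqref{eq:dom} and Lemma~\ref{lem:mean}.
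\end{remark}

\section{Lower bounds}\label{sec:lower}

The polynomials in this section are affine in each variable. For them $\kappa(g)=\kappa(h)=\kappa(u)/2$, so the bounds also hold for the objective $\kappa(g)$ of \cite{AH}.

\subsection{Polynomial components of low degree are far from optimal}

\begin{theorem}\label{thm:lower}
For all $D\ge2$,
\[
\rho_3(n,D)\gtrsim n^{1/(2D+2)}\qquad\text{and}\qquad\rho_k(n,D)\gtrsim(n/D)^{(k-3)/(2k-2)}\quad(k\ge4).
\]
\end{theorem}

For quartics, the loss is thus at least $(n/D)^{1/6}$ up to logarithms. Together with Theorems~\ref{thm:degree} and~\ref{thm:alg}, this gives the second column of the table. The bound applies to all convex polynomials, whether or not their convexity has an algebraic certificate.

We first need a way to construct good nonpolynomial controls. The next lemma uses martingales as in Kalton, Konyagin and Vesel\'y \cite{KKV}. Its logarithmic loss is of the kind known for matrix paraproducts \cite{NPTV}.

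\begin{lemma}\label{lem:mart}
Let $K_1,K_2$ be symmetric convex bodies. Suppose that $K_1$ lies between two centered balls whose radii have ratio $2^J$, with $J\ge1$ an integer, and that $K_2$ lies in the centered ball of radius $r$. Let $F(t,w)$ be a polynomial that is linear in $t$, with $\nabla_wF(t,0)=0$ and $\|\nabla_w^2F\|\le\Lambda$ on $K=K_1\times K_2$. Then $F$ has a control on $K$ with values in $[0,CJ\Lambda r^2]$.
\end{lemma}

\begin{proof}
Scale so that both outer radii and $\Lambda$ equal $1$. Write $\delta F(x,y)=\frac12(F(x+y)+F(x-y))-F(x)$. Consider finite martingales $x_{s+1}=x_s+\epsilon_sy_s$ in $K$, where the $\epsilon_s$ are independent signs and $y_s$ depends only on earlier signs. Let $\Omega(x)$ be the supremum of $\E\sum_s|\delta F(x_s,y_s)|$ over those that start at $x$. Concatenating martingales gives
\[
\Omega(x)\ge\tfrac12\big(\Omega(x+y)+\Omega(x-y)\big)+|\delta F(x,y)|.
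\]
If $\Omega\le CJ$, then $CJ-\Omega\pm F$ is bounded and midpoint convex, hence convex. So it suffices to bound $\Omega$.

Write $x_s=(t_s,w_s)$, $y_s=(\tau_s,\omega_s)$ and $V=\nabla_wF$. For a random sequence, put $[a_s]=(\E\sum_s|a_s|^2)^{1/2}$. Orthogonality of increments gives $[\tau_s]\le1$ and $[\omega_s]\le1$. Since $\tau_s\in K_1$, linearity in $t$ and Taylor's formula in $w$ give
\[
|\delta F(x_s,y_s)|\le|\omega_s|^2+|V(\tau_s,w_s)|\,|\omega_s|.
\]
It remains to show that $[V(\tau_s,w_s)]\le CJ$.

Put $w^0_s=0$. For $\ell\ge1$, let $w^\ell$ start at $w_0$ and stay constant, except that it is reset to $w_s$ whenever it would be farther than $2^{-\ell}$ from $w_s$. Then $|w_s-w_s^\ell|\le2^{-\ell}$. By optional stopping, the expected number of resets is at most $4^\ell$.

The resets of $w^{\ell-1}$ and $w^\ell$ cut time into intervals $[a,b)$ between stopping times, at most $3\cdot4^\ell$ of them in expectation. On each interval, the linear map $A=V(\cdot,w^\ell)-V(\cdot,w^{\ell-1})$ is constant and known at time $a$. Conditionally on the past at that time,
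\[
\E\sum_{a\le s<b}|A\tau_s|^2=\E|A(t_b-t_a)|^2\le36\cdot4^{-\ell},
\]
because $t_b-t_a\in2K_1$ and $|w^\ell-w^{\ell-1}|\le3\cdot2^{-\ell}$. Hence $[V(\tau_s,w_s^\ell)-V(\tau_s,w_s^{\ell-1})]^2\le108$. As $K_1$ contains the ball of radius $2^{-J}$, we also have $|V(\tau_s,w_s)-V(\tau_s,w_s^J)|\le|\tau_s|$. Summing over $1\le\ell\le J$ completes the proof.
\end{proof}

An \emph{even cover} in a hypergraph is a nonempty collection of edges that covers every vertex an even number of times. The first-moment bound on even covers used below is standard in the study of random constraint satisfaction problems; see, e.g., \cite{FKO}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=k-1$. For a small constant $c_0$, put
\[
\Delta=\lfloor c_0n^{1/(D+1)}\rfloor\ \text{ if }q=2,\qquad\Delta=\lfloor c_0(n/D)^{1-2/q}\rfloor\ \text{ if }q\ge3.
\]
We must show that $\rho_k(n,D)\gtrsim\sqrt\Delta$, so we may assume that $\Delta\ge\log n$. Let $N=\lfloor n/(2\Delta)\rfloor$.

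\emph{Step 1: the polynomial.}
Draw $N\Delta$ independent uniform $q$-subsets of $\{1,\dots,N\}$. If $s$ of them form an even cover, their $qs$ vertex occurrences can be matched in equal pairs. The expected number of even covers of size $s$ is therefore at most
\[
\binom{N\Delta}{s}2^s\Big(\frac{qs}{N}\Big)^{qs/2}\le\Big(C\Delta\,(s/N)^{q/2-1}\Big)^s,
\]
where the factor $2^s$ accounts for the vertices of an edge being distinct. For small $c_0$, the sum over $s\le D$ is at most $N/8$.

For $i\ne j$, let $A_{ij}$ count the edges that contain $i$ and $j$, and let $A_{ii}=0$. Then $\E A_{ij}\le C\Delta/N$. The matrix $A$ is a sum of independent matrices of norm at most $q$, whose expected squares sum to at most $C\Delta I$. The matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro} gives $\E\|A-\E A\|\le C\sqrt{\Delta\log n}$.

Fix an outcome with at most $N/2$ even covers of size at most $D$ and with $\|A-\E A\|\le C\sqrt{\Delta\log n}$. Delete one edge from each of these covers. The remaining hypergraph $\mathcal E$ has $m\ge N\Delta/2$ edges and no even cover of size at most $D$. For all vertex sets $I,J$, its matrix $A$ satisfies
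\begin{equation}\label{eq:mix}
a(I,J):=\mathbf 1_I^TA\mathbf 1_J\le C\Delta|I||J|/N+C\sqrt{\Delta|I||J|\log n}.
\end{equation}
Define
\[
f(t,w)=\sum_{e\in\mathcal E}t_e\prod_{i\in e}w_i.
\]
This form of degree $k$ involves $m+N\le n$ variables. The other variables play no role, and we suppress them.

\emph{Step 2: $\kappa_D(f)\ge cm$.}
Let $u$ be a polynomial control of degree at most $D$. Let $\epsilon$ have independent uniform signs on some set of coordinates and zeros elsewhere. Since $\E|\theta_i|\ge1/2$, Jensen's inequality, conditionally on the corresponding signs of $\theta$, gives $\E u^e(\epsilon/2)\le\mu(u)$.

Take $w$ uniform in $\{\pm1\}^N$ and set $t_e=\prod_{i\in e}w_i$. As there is no even cover of size at most $D$, the vector $t$ has the same moments up to degree $D$ as a vector of independent signs. By \eqref{eq:dom} and convexity,
\[
4^{-k}m=\E f(t/4,w/4)\le\tfrac12\E u^e(t/2,0)+\tfrac12\E u^e(0,w/2)\le\mu(u)\le2\kappa(u).
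\]

\emph{Step 3: $\kappa_\infty(f)\lesssim N\sqrt\Delta$.}
Let $H(t,w)=\nabla_w^2f(t,w)$, and let $t$ be standard Gaussian. For fixed $I,J$ and $w\in\{\pm1\}^N$, the Gaussian variable $\mathbf 1_I^TH(t,w)\mathbf 1_J$ has variance at most $q^2a(I,J)$. Its absolute value is also at most $a(I,J)\max_e|t_e|$. A union bound shows that, with probability at least $0.99$, all $8^N$ choices satisfy
\[
|\mathbf 1_I^TH(t,w)\mathbf 1_J|\le C\min\big\{\sqrt{Na(I,J)},\ a(I,J)\sqrt{\log n}\big\}\lesssim\sqrt{\Delta|I||J|}.
\]
For the last step, use the first or second bound according to which term of \eqref{eq:mix} is larger.

Decomposing into level sets writes any unit vector as $\sum_lb_l\mathbf 1_{I_l}/\sqrt{|I_l|}$ with $\sum_l|b_l|\le C\sqrt{\log n}$. Moreover, $H$ is affine in each $w_i$. Hence, on the same event, the seminorm $\nu(t)=\max_{w\in[-1,1]^N}\|H(t,w)\|$ is at most some fixed $\Lambda_0$ with $1\le\Lambda_0\lesssim\sqrt\Delta$. For large $C$, the product of
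\[
K_1=\{t:\nu(t)\le\Lambda_0,\ |t|\le C\sqrt n\},\qquad K_2=\{w:\max_i|w_i|\le C\sqrt{\log n},\ |w|\le C\sqrt N\}
\]
has Gaussian measure at least $2/3$, and $\|H\|\lesssim\sqrt\Delta$ on it. Since $\nu(t)\le q\sqrt n\,|t|$, the ratio of the outer and inner radii of $K_1$ is at most $Cn$. Lemma~\ref{lem:mart} gives $\beta(f)\lesssim N\sqrt\Delta$, and Theorem~\ref{thm:degree} gives the same bound for $\kappa_\infty(f)$.

Steps 2 and 3 show that $\kappa_D(f)/\kappa_\infty(f)\gtrsim\sqrt\Delta$.
\end{proof}

\begin{remark}
Step 2 also applies to any sum of functions that each depend on at most $D$ variables. The same lower bound therefore holds for such partially separable components, polynomial or not.
\end{remark}

\subsection{Efficiently evaluable components are far from optimal}

We now allow the components to have any representation. A \emph{decomposition scheme} assigns a $C^2$ control $u_f$ to every form $f$ of degree $k$. It is \emph{efficient} if $u_f(x)$ can be computed from $f$ and $x$ in polynomial time.

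In tensor PCA of order $q$ \cite{RM}, one must distinguish
\[
Y=W\qquad\text{from}\qquad Y=\lambda\,v_1\otimes\dots\otimes v_q+W.
\]
Here $W\in(\R^N)^{\otimes q}$ has independent standard Gaussian entries, and the $v_i$ are independent uniform unit vectors. The \emph{tensor PCA hypothesis} states that for fixed $q\ge3$ and $\varepsilon>0$, and $\lambda=N^{q/4-\varepsilon}$, the acceptance probabilities of any randomized polynomial-time test in the two cases differ by $o(1)$. It is an unproved average-case assumption, supported by sum of squares and low-degree lower bounds \cite{HKP,KWB}.

\begin{theorem}\label{thm:hard}
Let $k\ge4$ and $\varepsilon>0$, and assume the tensor PCA hypothesis of order $k-1$. Then no efficient scheme satisfies $\kappa(u_f)\le n^{(k-3)/4-\varepsilon}\kappa_\infty(f)$ for all large $n$ and all $f$. This remains true if $\kappa_\infty$ is replaced by the larger quantity $\kappa_{2\lceil k/2\rceil}$.
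\end{theorem}

\begin{proof}
Suppose that a scheme attains the ratio $\rho=n^{(k-3)/4-\varepsilon}$ against $\kappa_{2\lceil k/2\rceil}$. We may assume that $\varepsilon<1/4$. Let $n=kN$ and $\lambda=N^{(k-1)/4-\varepsilon/2}$.

Given $Y$ of order $k-1$, choose a uniform index $i\in\{1,\dots,k\}$ and a uniform unit vector $v\in\R^N$. Build a tensor $T$ of order $k$ whose contraction with $v$ in leg $i$ is $Y$, and whose slices along an orthonormal basis of $v^\perp$ are independent standard Gaussian tensors. Let $f(x_1,\dots,x_k)=T(x_1,\dots,x_k)$. Let $\iota_j$ embed $\R^N$ as the $j$th block of $\R^n$, and put $a=\sqrt N/2$. Three calls to the scheme compute
\[
X=u_f^e(a\,\iota_iv)\ge0.
\]

In the first case, $T$ is standard Gaussian and independent of $(i,v)$. Let $\tau$ be its maximum on $k$-tuples of unit vectors. The usual net argument gives $\E\tau\le C\sqrt N$. Since $\|H_f(x)\|\le C\tau|x|^{k-2}$, the polynomial $C\tau n^{k/2}(1+|x|^2/n)^{\lceil k/2\rceil}$ controls $f$. Hence $\kappa_{2\lceil k/2\rceil}(f)\le C\tau n^{k/2}$. Each block of $\theta$ has mean length at least $a$. Jensen's inequality, conditionally on the direction of block $i$, gives $\E[X\mid T]\le\mu(u_f)$. By Lemma~\ref{lem:mean}(a),
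\[
\E X\le C\rho N^{(k+1)/2}=o(\lambda N^{k/2}).
\]

In the second case, $T=\lambda\,v_1\otimes\dots\otimes v_k+W$ with $v_i=v$, and the index $i$ is independent of $(T,v_1,\dots,v_k)$. With probability $1-o(1)$, we have $T(v_1,\dots,v_k)\ge\lambda/2$. Then \eqref{eq:dom} and convexity give
\[
\frac1k\sum_{j=1}^ku_f^e(a\,\iota_jv_j)\ge f\Big(\frac ak(v_1,\dots,v_k)\Big)\ge c\lambda N^{k/2}.
\]
So $X\ge c\lambda N^{k/2}$ with probability at least $1/k-o(1)$. In the first case, this event has probability $o(1)$ by Markov's inequality. This contradicts the hypothesis.
\end{proof}

To summarize, cubics have nearly optimal dcds that can be computed efficiently, provided that the degree of the components is allowed to grow slowly with $n$. From degree four on, nearly optimal polynomial components can require almost linear degree. Under the tensor PCA hypothesis, Theorems~\ref{thm:alg} and~\ref{thm:hard} determine the best approximation exponent for every odd degree. For even degrees we have not closed the gap between $(k-3)/4$ and $(k-2)/4$. The exact exponent of $n/D$ in $\rho_k(n,D)$ also remains open, and we have not tested the construction numerically.

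\end{document}
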